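# How much can the adversary gain from large steps?

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that an adversary in online learning prefers small steps when the final potential has a positive fourth derivative. For general convex objectives, including the regret itself, this preference fails. We measure by how much. For any number of actions and any convex regret measure, $T$ unit steps are worth no more than Brownian motion run for time $T+\frac16\ln T+\frac\pi2-1$. This time is optimal up to an additive constant. If the adversary chooses its step sizes freely, the optimal overhead is a factor of $\pi/2$. The upper bound comes from an explicit conversion of continuous time potentials into discrete time learners, which needs no estimates on higher derivatives. In particular, for every fixed number of actions, the min/max regret exceeds its Brownian asymptote by at most $O(\ln T/\sqrt T)$.

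## 1 Introduction

We study decision-theoretic online learning [11] in a form introduced by Freund [9]. The adversary announces the range of the next losses and pays for it in time (Figure 1).

> **Figure 1: The discrete time game** with $N$ actions, horizon $\mathcal T$ and maximal step $s$.
>
> Set $R_0=0\in\mathbb R^N$. For $i=1,2,\ldots$, until the adversary ends the game:
>
> 1. The adversary announces $s_i\in(0,s]$ such that $t_i=s_1^2+\cdots+s_i^2\le\mathcal T$.
> 2. The learner picks a distribution $P_i$ over the actions.
> 3. The adversary picks gains (negated losses) $g_i\in[-s_i,s_i]^N$.
> 4. The regret vector becomes $R_i=R_{i-1}+g_i-(P_i\cdot g_i)\mathbf 1$.

The *integer time game* has $T$ iterations, all with $s_i=1$. Freund also requires $|P_i\cdot g_i|\le s_i^2$. We do not restrict the adversary in this way.

**Definition 1 (Regret measure).** A regret measure is a convex, coordinatewise non-decreasing function $f:\mathbb R^N\to\mathbb R$ with $f(R+c\mathbf 1)=f(R)+c$ for all $c\in\mathbb R$.

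Examples are the usual regret $\max_jR(j)$, the average regret to the best $k$ actions, and the regret to any family of mixtures of actions. Potentials are also covered. If $\phi$ is convex and non-decreasing with $\inf\phi<1<\sup\phi$, then
$$f_\phi(R)=\min\Big\{c:\ \frac1N\sum_j\phi(R(j)-c)\le1\Big\}$$
is a regret measure. The average potential bound of [9] is the statement $f_\phi(R)\le0$.

The learner minimizes the final value of $f(R_i)$. We denote the min/max value by $V(\mathcal T,s)$ in the discrete time game and by $V_T$ in the integer time game.

Freund proves that refining a random walk increases the expectation of a potential whose first four derivatives are positive. This leads him to Brownian motion as the worst adversary. Convexity alone does not suffice. With two actions and $\mathcal T=1$, a single step forces regret $1$, while infinitesimal steps force only $\sqrt{2/\pi}$. So we ask:

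*How much extra time must a Brownian adversary be given to match an adversary that takes large steps, whatever the objective and the number of actions?*

For $T$ unit steps the answer is $\frac16\ln T+O(1)$.

Our learner imagines that each gain vector is delivered gradually, by a *reflected* Brownian motion moving along that vector. Away from the origin this motion is a martingale, so the weights used there earn nothing on average. Only the weights used at the origin count, and these can be computed without knowing the direction of motion. The logarithm is the cost of fitting $T$ deliveries of random duration under one deadline.

## 2 Related work

Comparisons of random signs with Gaussians under higher order convexity go back to Eaton [8]. For general convex functions, the dimension-free route known to us combines symmetrization [18] with the standard comparison of signs and Gaussians [16]. These cost factors of $2$ and $\sqrt{\pi/2}$, which amounts to Brownian time $2\pi T$.

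Cover [4] solved the integer time game for two actions. Drenska and Kohn [7] proved convergence to a nonlinear PDE for fixed $N$. The limit was computed for three actions in [1] and for four in [2]. See [3] for recent work on more actions.

Passing from a PDE back to a discrete algorithm is usually done by estimating derivatives of the particular potential. The resulting additive errors are $O(1)$ for two actions [13], $O(\ln^2T)$ in [1], and logarithmic in $T$ for the potentials of [15]. Recent discretizations include that of NormalHedge [10] and a one-dimensional scheme based on Stein's method [22]. Our error tends to zero for every $N$ and does not depend on the regularity of the potential. In the anytime setting, Harvey et al. [14] found a lossless discretization of one potential for two actions.

We borrow several ideas. Simulating a step by a stopped Brownian motion is Skorokhod's, and De Meyer [6] used it in repeated games. Reflected motion along a ray comes from Walsh's Brownian motion [21]. Square root boundaries are classical [20]. Lemma 11 is a form of the Friedgut–Kalai–Naor theorem [12].

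## 3 Main Results

Let $W$ be a standard Brownian motion. A *Brownian strategy* is a process $y(u)\in[-1,1]^N$ that is adapted to $W$ and constant on the intervals of a finite deterministic partition. Define
$$U^*(\theta,x)=\sup_y\ \mathbf E\,f\Big(x+\int_0^\theta y(u)\,dW_u\Big),\qquad U^*(\theta)=U^*(\theta,0).$$
Thus the Brownian adversary may correlate the actions. We will see that $V(\mathcal T,s)\to U^*(\mathcal T)$ as $s\to0$. Put
$$\Gamma(v)=\begin{cases}\frac\pi2v&0\le v\le1,\\[2pt] v+\frac16\ln v+\frac\pi2-1&v\ge1,\end{cases}\qquad\Gamma_s(v)=s^2\,\Gamma(v/s^2).$$

**1. A little extra time suffices.**

**Theorem 1.** For every $N$ and every regret measure, $V(\mathcal T,s)\le U^*(\Gamma_s(\mathcal T))$. In particular,
$$V_T\le U^*\Big(T+\frac16\ln T+\frac\pi2-1\Big),\qquad\text{and}\qquad V(\mathcal T,s)\le U^*\Big(\frac\pi2\mathcal T\Big)\ \text{ for all }s.$$

**2. The extra time is necessary.**

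**Theorem 2.**

(a) If $N=2$, $f=\max$ and $s\ge\sqrt{\mathcal T}$, then $V(\mathcal T,s)>U^*(t)$ for all $t<\frac\pi2\mathcal T$.

(b) There is an absolute constant $C$ such that, for every $T\ge2$, some $N$ and some positively homogeneous regret measure satisfy $V_T>U^*(t)$ for all $t<T+\frac16\ln T-C$.

**3. Asymptotic constants give bounds at every horizon.**

**Corollary 3.** If $f$ is positively homogeneous, then $c=\lim_{T\to\infty} V_T/\sqrt T$ exists, and for every $T\ge1$,
$$V_T\le c\sqrt{\Gamma(T)}\le c\Big(\sqrt T+\frac{\ln T+4}{12\sqrt T}\Big).$$

For $f=\max$ and gains in $[-1,1]$, it is known that $c=\sqrt{32/(9\pi)}$ for three actions [1] and $c=\sqrt{\pi/2}$ for four [2]. So the min/max regret with four actions is at most $\sqrt{\pi T/2}+o(1)$.

**4. Without a deadline there is no overhead.** Anytime potentials with concave regret bounds can be discretized with no loss (Theorem 10).

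## 4 Preliminaries

**Regret measures.** Monotonicity and the shift property make $f$ 1-Lipschitz in the maximum norm. With $G_i=g_1+\cdots+g_i$,
$$f(R_i)=f(G_i)-\sum_{k\le i}P_k\cdot g_k.\tag{1}$$
Hence, if a randomized adversary plays $n$ gain vectors of conditional mean zero, the min/max value is at least $\mathbf Ef(G_n)$.

**Local time.** We use standard stochastic calculus [19]. By Tanaka's formula, a Brownian motion $B$ satisfies $|B|=\tilde B+\Lambda$. Here $\tilde B$ is a Brownian motion, and the local time $\Lambda$ is non-decreasing and grows only when $B=0$. So $\mathbf E\Lambda_\tau=\mathbf E|B_\tau|$ for every integrable stopping time $\tau$.

**The cost of a step.** Let $Z$ be standard normal. For $r,\sigma\ge0$ define
$$J(r,\sigma)=\frac{\mathbf E|r+\sigma Z|}{\mathbf E|Z|}.$$
This function is continuous and positively homogeneous. It is strictly increasing and unbounded in $\sigma$.

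**Lemma 4.** If $0\le r\le s$ and $v\ge0$, then $J\big(r,\sqrt{\Gamma_s(v)}\big)^2\le\Gamma_s(v+r^2)$.

The proof is in Appendix A.

## 5 Brownian motion

In Sections 5 and 6, $\theta$ denotes the time that remains.

**Definition 2 (Upper potential).** An upper potential for $f$ is a continuous function $U:[0,\infty)\times\mathbb R^N\to\mathbb R$ with $U(\theta,\cdot)\ge f$ for all $\theta$. For $\theta>0$ it is of class $C^{1,2}$, its spatial gradient $\nabla U$ is a probability vector, and
$$\partial_\theta U\ge\tfrac12\,y^\top\nabla^2U\,y\qquad\text{for all }y\in[-1,1]^N.\tag{2}$$

The next two lemmas are standard. We include their short proofs.

**Lemma 5.** For every $\delta>0$ there is an upper potential $U\le U^*+\delta$.

*Proof.* The function $U^*(\theta,\cdot)$ inherits monotonicity and the shift property from $f$. Extending a strategy by zero, or truncating it, gives
$$f(x)\le U^*(\theta,x)\le U^*(\theta+h,x)\le U^*(\theta,x)+\sqrt{Nh}.$$
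For fixed $y\in[-1,1]^N$ we also have
$$U^*(\theta+h,x)\ge\mathbf E\,U^*(\theta,x+\sqrt h\,Zy).\tag{3}$$
To see this, play $y$ for time $h$, round the position to a fine grid, and continue with a nearly optimal strategy for that grid point. The Lipschitz property controls the rounding error.

Let $U(\theta,x)$ be the average of $U^*(\theta+u,x+w)$ under a smooth density on $(u,w)$ supported in $[0,\eta]^{N+1}$. Then $U$ is smooth for $\theta>0$, and its spatial derivatives are bounded. Its gradient is a probability vector, and $U^*\le U\le U^*+\sqrt{N\eta}+\eta$. It also satisfies (3), and letting $h\to0$ there gives (2). Take $\eta$ small. ∎

**Lemma 6.** As $s\to0$, an adversary whose steps all equal $s$ can force $U^*(\mathcal T)-o(1)$.

*Proof.* Fix a Brownian strategy with values $y_k$ on intervals of lengths $h_k$. For the $k$th interval, play $\lfloor h_k/s^2\rfloor$ vectors $\pm sy_k$ with independent fair signs, and write their sum as $S_ky_k$. Then sample the increments of $W$ on that interval, coupled to the signs so that the total increment $\Delta W_k$ satisfies $\mathbf E|S_k-\Delta W_k|\to0$. The central limit theorem provides such a coupling. The sampled path determines $y_{k+1}$.

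The gains have conditional mean zero. Their sum differs from $\int y\,dW$ by $o(1)$ in expected maximum norm. Apply (1) and take the supremum over strategies. ∎

## 6 From continuous to discrete time

### 6.1 A strategy for the learner

Fix an upper potential $U$. Figure 2 uses independent Brownian motions $B^1,B^2,\ldots$ with local times $\Lambda^1,\Lambda^2,\ldots$. They appear only inside an expectation, so the learner is deterministic.

> **Figure 2: The learner.**
>
> Set $\sigma_0=\sqrt{\Gamma_s(\mathcal T)}$, $\theta_0=\sigma_0^2$, $\Xi_0=1$ and $X_0=0$. On iteration $i$:
>
> 1. Receive $s_i$. Let $\sigma_i\ge0$ solve $J(s_i,\sigma_i)=\sigma_{i-1}$.
> 2. Let $\tau_i$ be the first $u\in[0,1]$ with $\sigma_i|B^i_u|\ge s_i\sqrt{1-u}$. Put $\xi_i=\sigma_{i-1}|B^i_{\tau_i}|/s_i$.
> 3. Play
> $$P_i=\frac1{s_i}\,\mathbf E\Big[\sqrt{\theta_{i-1}}\int_0^{\tau_i}\nabla U\big((1-u)\theta_{i-1},\,X_{i-1}\big)\,d\Lambda^i_u\Big].$$
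> 4. Receive $g_i$. Define the random variables
> $$\Xi_i=\Xi_{i-1}\xi_i,\qquad\theta_i=\sigma_i^2\,\Xi_i^2,\qquad X_i=X_{i-1}+\Xi_i\,g_i.$$

Thus $P_i$ is an average of gradients of $U$, taken at randomly reweighted sums of the past gains.

**Lemma 7.** The equation for $\sigma_i$ has a unique solution, $\mathbf E\xi_i=1$, and $P_i$ is a probability vector. Moreover,
$$\sqrt{\theta_{i-1}}\,|B^i_{\tau_i}|=s_i\,\Xi_i,\qquad(1-\tau_i)\,\theta_{i-1}=\theta_i.\tag{4}$$

*Proof.* Suppose inductively that $\sigma_{i-1}^2\ge\Gamma_s(\mathcal T-t_{i-1})$. This is positive if iteration $i$ takes place. Lemma 4 gives
$$J\big(s_i,\sqrt{\Gamma_s(\mathcal T-t_i)}\big)\le\sigma_{i-1}.$$
So $\sigma_i$ exists, is unique, and satisfies $\sigma_i^2\ge\Gamma_s(\mathcal T-t_i)$.

The inequality defining $\tau_i$ fails at $u=0$ and holds at $u=1$. By continuity it is an equality at $\tau_i$, so
$$\big(|B^i_{\tau_i}|,\ \sqrt{1-\tau_i}\big)=\frac{\xi_i}{\sigma_{i-1}}\,(s_i,\sigma_i).$$
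This proves (4). By homogeneity it also gives $J(|B^i_{\tau_i}|,\sqrt{1-\tau_i})=\xi_i$. Now $J(|B^i_u|,\sqrt{1-u})$ is the conditional expectation of $|B^i_1|/\mathbf E|Z|$ at time $u$. Optional stopping gives $\mathbf E\xi_i=1$.

The $\xi_k$ are independent, so $\mathbf E\,\Xi_i=1$. The entries of $P_i$ are non-negative, and their sum is
$$\frac{\sigma_{i-1}}{s_i}\,\mathbf E\,\Xi_{i-1}\;\mathbf E\Lambda^i_{\tau_i}=\mathbf E\xi_i=1.\qquad∎$$

### 6.2 The guarantee

**Theorem 8.** For every upper potential $U$, the learner of Figure 2 guarantees $f(R_i)\le U(\Gamma_s(\mathcal T),0)$ after every iteration.

*Proof.* Fix the sequence of steps and gains. For iteration $k$, write $\theta=\theta_{k-1}$, which is almost surely positive, and $y=g_k/s_k\in[-1,1]^N$. Apply Itô's formula to
$$U\big((1-u)\theta,\ X_{k-1}+\sqrt\theta\,|B^k_u|\,y\big),\qquad0\le u\le\tau_k.$$
If $\tau_k=1$, stop just before $1$ and use continuity. By (4), this process runs from $U(\theta_{k-1},X_{k-1})$ to $U(\theta_k,X_k)$. Its differential is
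$$\theta\big(-\partial_\theta U+\tfrac12y^\top\nabla^2Uy\big)\,du+\sqrt\theta\,(\nabla U\cdot y)\,d\tilde B^k_u+\sqrt\theta\,(\nabla U\cdot y)\,d\Lambda^k_u.$$

The first term is non-positive by (2). The second has a bounded integrand, so its integral has mean zero. The third is supported on times when $B^k_u=0$, and at those times the spatial argument of $\nabla U$ is $X_{k-1}$. Its expected integral is therefore exactly $P_k\cdot g_k$. Summing over $k$,
$$\mathbf E\,U(\theta_i,X_i)\le U(\theta_0,0)+\sum_{k\le i}P_k\cdot g_k.$$

Since $\mathbf E\,\Xi_k=1$, we have $\mathbf EX_i=G_i$. Convexity gives $f(G_i)\le\mathbf Ef(X_i)\le\mathbf E\,U(\theta_i,X_i)$, and (1) completes the proof. ∎

Theorem 1 follows from Theorem 8, Lemma 5 and the inequality $\Gamma(v)\le\frac\pi2v$. Since $\Gamma_s(\mathcal T)\to\mathcal T$ as $s\to0$, Lemma 6 now shows that $V(\mathcal T,s)\to U^*(\mathcal T)$.

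*Proof of Corollary 3.* By homogeneity, $V_T/\sqrt T$ is the value of the game with $T$ steps of size $T^{-1/2}$. By Theorem 1 and Lemma 6 it tends to $c=U^*(1)$. Brownian scaling gives $U^*(t)=c\sqrt t$. Apply Theorem 1, and then $\sqrt{T+e}\le\sqrt T+e/(2\sqrt T)$. ∎

## 7 When the adversary prefers larger steps

### 7.1 Two actions

Consider regret measures of the form $f(x)=\frac{x_1+x_2}2+h\big(\frac{x_1-x_2}2\big)$, with $h$ convex and 1-Lipschitz. Under a Brownian strategy, $\frac{x_1-x_2}2$ is a martingale with volatility at most $1$. By convexity full volatility is best, so $U^*(t)=\mathbf Eh(\sqrt tZ)$.

*Proof of Theorem 2(a).* Here $h=|\cdot|$ and $U^*(t)=\sqrt{2t/\pi}$. One step $\pm\sqrt{\mathcal T}(1,-1)$ with a fair sign forces $\sqrt{\mathcal T}$. ∎

The same family shows that the announcement of $s_i$ is essential; compare [5]. Take $h(x)=(|x|-n)_+$ for an integer $n$, and let $\delta=1/(2n+2)$. An adversary that does not announce can play $\delta(1,-1)$ with probability $1/(1+2\delta)$, and otherwise play $-\frac12(1,-1)$ and stop. It also stops after $(n+1)/\delta$ small steps. This uses time at most $3/4$ and forces at least $e^{-2(n+1)}$. For any fixed $t$, this exceeds $U^*(t)$ when $n$ is large.

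### 7.2 A game that needs the logarithm

Fix $T\ge2$. Take the complete tree of depth $T$ in which every internal node has $T^2$ children. Below, $v$ ranges over the non-root nodes. A *path* is the set of $T$ such nodes on the way from the root to a leaf.

The actions are the sign patterns $\varepsilon=(\varepsilon_v)$, and $\mathrm{Av}$ is the uniform average over actions. Define
$$f(x)=\max_{\text{paths }\omega}\ \mathrm{Av}\Big[x\cdot\Big(1+\frac1T\sum_{v\in\omega}\varepsilon_v\Big)\Big].$$
Each factor in parentheses is a probability density. So $f$ is the regret to a family of mixtures, and it is positively homogeneous.

**Unit steps.** The adversary walks down the tree. At node $w$, let $\bar\varepsilon$ be the mean of $\varepsilon_v$ over the children of $w$. The adversary moves to a uniformly random child $v$ and plays
$$g^v=\frac{\varepsilon_v-\bar\varepsilon}{1+|\bar\varepsilon|}\in[-1,1]^N.$$
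These vectors sum to zero over the children of $w$. Each is odd in $\varepsilon$ and depends only on the signs of those children. So $g^v$ is orthogonal to the constants and to the signs on all other levels. By symmetry among the children,
$$\mathrm{Av}[g^v\varepsilon_v]=\mathrm{Av}\,\frac{1-\bar\varepsilon^2}{1+|\bar\varepsilon|}=1-\mathrm{Av}|\bar\varepsilon|\ge1-\frac1T.$$
Using the path that the adversary walked, we get
$$V_T\ge\frac{T-1}T.\tag{5}$$

**Brownian motion.** Fix a Brownian strategy on $[0,t]$, and let $X=\int_0^ty\,dW$. Let $\omega$ be the path attaining $f(X)$, with ties broken in a fixed order. Write $\mathcal F_u$ for the filtration of $W$ and set
$$p_v(u)=\mathbf P(v\in\omega\mid\mathcal F_u).$$
By martingale representation, $dp_v=z_v\,dW$ for square integrable processes $z_v$. Put $\gamma=\mathrm{Av}\big|\sum_vz_v\varepsilon_v\big|$. Since $\mathbf E\,\mathrm{Av}[X]=0$, the Itô isometry gives
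$$T\,\mathbf Ef(X)=\mathbf E\sum_vp_v(t)\,\mathrm{Av}[X\varepsilon_v]=\mathbf E\int_0^t\mathrm{Av}\Big[y\sum_vz_v\varepsilon_v\Big]du\le\mathbf E\int_0^t\gamma\,du.\tag{6}$$

**Lemma 9.** For an absolute constant $C_0$,
$$\mathbf E\int_0^t\gamma\,du\le\sqrt{t\,\big(T-\tfrac16\ln T+C_0\big)}.$$

The proof is in Appendix B. Its idea is that an efficient strategy must settle the levels of the tree almost one at a time. The effort needed for each level is random, and the deadline makes this randomness costly.

*Proof of Theorem 2(b).* Let $b=T-\frac16\ln T+C_0$. If $U^*(t)\ge V_T$, then (5), (6) and Lemma 9 give $tb\ge(T-1)^2$. Hence
$$t\ge\frac{(T-1)^2}b\ge2(T-1)-b=T+\frac16\ln T-C_0-2.\qquad∎$$

We do not know whether the logarithm is needed for the particular measure $f=\max$.

## 8 Anytime potential functions

Without a deadline, each simulated step can run to completion, and convexity of $f$ is no longer needed. In this section the first argument of $U$ is elapsed time, and the announced steps may have any size.

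**Theorem 10.** Let $U$ be continuous on $[0,\infty)\times\mathbb R^N$ with $U(0,0)\le0$. Suppose that for $t>0$ it is $C^{1,2}$, its gradient is a probability vector, and
$$\partial_tU+\tfrac12y^\top\nabla^2Uy\le0\qquad\text{for all }y\in[-1,1]^N.$$
Then a single learner guarantees $f(R_i)\le b(t_i)$ for all $i$ and all pairs $(f,b)$ such that $f$ has the shift property, $b\ge0$ is concave, and $U(t,x)\ge f(x)-b(t)$ everywhere.

*Proof.* Let $\tau_i$ be the first time that $|B^i|=1$, so that $\mathbf E\tau_i=\mathbf E\Lambda^i_{\tau_i}=1$. Put $\theta_i=\sum_{k\le i}s_k^2\tau_k$ and play the probability vector
$$P_i=\mathbf E\int_0^{\tau_i}\nabla U(\theta_{i-1}+s_i^2u,\ G_{i-1})\,d\Lambda^i_u.$$
Apply Itô's formula to $U(\theta_{k-1}+s_k^2u,\ G_{k-1}+|B^k_u|g_k)$ as in Theorem 8, sum over $k\le i$, and take expectations. The result is
$$f(G_i)-\mathbf E\,b(\theta_i)\le\sum_{k\le i}P_k\cdot g_k.$$
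Concavity gives $\mathbf E\,b(\theta_i)\le b(t_i)$. Now use (1). ∎

Every percentile of the regret has the shift property. So Theorem 10 covers bounds that hold simultaneously for all percentiles, as in [9], provided they are concave in time.

## References

1. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. NeurIPS, 2017.
2. E. Bayraktar, I. Ekren, X. Zhang. Finite-time 4-expert prediction problem. *Comm. Partial Differential Equations*, 2020.
3. J. Calder, N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186.
4. T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
5. A. Cutkosky, K. Boahen. Online learning without prior information. COLT, 2017.
6. B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.*, 2010.
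7. N. Drenska, R. Kohn. Prediction with expert advice: a PDE perspective. *J. Nonlinear Sci.*, 2020.
8. M. Eaton. A note on symmetric Bernoulli random variables. *Ann. Math. Statist.*, 1970.
9. Y. Freund. Optimal online learning using potential functions. arXiv:2106.10717.
10. Y. Freund, N. Harvey, V. Portella, Y. Qi, Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151.
11. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 1997.
12. E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
13. L. Greenstreet, N. Harvey, V. Portella. Efficient and optimal fixed-time regret with two experts. ALT, 2022.
14. N. Harvey, C. Liaw, E. Perkins, S. Randhawa. Optimal anytime regret for two experts. FOCS, 2020.
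15. V. Kobzar, R. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. COLT, 2020.
16. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
17. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
18. A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
19. D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.
20. L. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 1967.
21. J. Walsh. A diffusion with a discontinuous local time. *Astérisque* 52–53, 1978.
22. Z. Zhang, A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.

## A Proof of Lemma 4

By homogeneity assume $s=1$. Let $j(a)=J(a,1)$. Then $j(0)=1$, $j'(0)=0$ and $j''(a)=e^{-a^2/2}$. It follows that, for $a\ge0$,
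$$j=aj'+j'',\qquad0\le j'\le a,\qquad1\le j\le1+a^2/2\le e^{a^2/2}.$$
Therefore $(j^2)''=2j'^2+2jj''\le2a^2+2$, and so
$$j(a)^2\le1+a^2+a^4/6.\tag{7}$$

Next, $(jj'/a)'=j''(aj-j')/a^2\ge0$, so $x\mapsto j(\sqrt x)^2$ is convex. Its perspective
$$q(w,v)=v\,j\big(\sqrt{w/v}\big)^2=J(\sqrt w,\sqrt v)^2$$
is convex and positively homogeneous, hence subadditive. Also $q(w,0)=\frac\pi2w$ and $q(0,v)=v$.

We must show that $q(w,\Gamma(v))\le\Gamma(v+w)$ for $0\le w\le1$. There are three cases.

1. If $v+w\le1$, the claim follows from subadditivity.
2. If $v\ge1$, then $\Gamma(v)\ge v+w/2$, so
$$\frac{w^2}{\Gamma(v)}\le\frac w{v+w/2}\le\ln\Big(1+\frac wv\Big).$$
By (7), $q(w,\Gamma(v))\le\Gamma(v)+w+\frac16\ln(1+w/v)=\Gamma(v+w)$.
3. The remaining pairs $(v,w)$ lie in the triangle with vertices $(0,1),(1,0),(1,1)$. On this triangle $q(w,\frac\pi2v)$ is convex and $\Gamma(v+w)$ is concave. The first two cases cover its vertices. ∎

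## B Proof of Lemma 9

Write $|z|$ for the Euclidean norm of $(z_v)$. At each time let $a$ be the first node maximizing $|z_v|$, and put $\beta=\sum_{v\ne a}z_v^2$. Define
$$H=\sum_vp_v(1-p_v),\qquad S=\sum_vp_v^2(1-p_v),\qquad A(\rho)=\mathbf E\Big[\int_\rho^t\beta\,du\ \Big|\ \mathcal F_\rho\Big].$$
Since $\sum_vp_v=T$, we have $H=T-|p|^2$. Thus $H(0)\le T$, $H(t)=0$, and
$$dH=-2\,(p\cdot z)\,dW-|z|^2du.\tag{8}$$

We first show that moving several $p_v$ at once is wasteful. We then show that a strategy with little waste keeps $S$ small.

**Lemma 11.** $\gamma^2\le|z|^2-\beta/324$.

*Proof.* Let $F=\sum_vz_v\varepsilon_v$ and $Q=F^2-|z|^2$, and take norms with respect to $\mathrm{Av}$. Then $\gamma\le|z|$, and
$$\|Q\|_2^2=2\Big(|z|^4-\sum_vz_v^4\Big)\ge2|z|^2\beta.$$
Bonami's inequality [17, Chapter 9] states that a polynomial of degree two in independent signs satisfies $\|Q\|_4\le3\|Q\|_2$. With Hölder's inequality this gives $\|Q\|_2\le9\|Q\|_1$. By Cauchy–Schwarz,
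$$\|Q\|_1^2\le\big\||F|-|z|\big\|_2^2\;\big\||F|+|z|\big\|_2^2\le2|z|(|z|-\gamma)\cdot4|z|^2\le8|z|^2(|z|^2-\gamma^2).$$
Combine the three bounds. ∎

**Lemma 12.** At every stopping time $\rho\le t$, we have $S\le1+4A$.

*Proof.* Condition on $\mathcal F_\rho$ and evaluate $p$ at $\rho$. Put
$$D_v=p_v(1-p_v)=\mathbf E\int_\rho^tz_v^2\,du,\qquad A_v=\mathbf E\int_\rho^tz_v^2\,1\{a\ne v\}\,du,$$
so that $\sum_vA_v=A$.

Let $v$ be a child of a non-root node $w$. The events $v\in\omega$ and $w\in\omega$ are nested, so their covariance is $p_v(1-p_w)$. At each time at least one of $v,w$ differs from $a$. Hence
$$p_v(1-p_w)=\mathbf E\int_\rho^tz_vz_w\,du\le\sqrt{A_wD_v}+\sqrt{A_vD_w}.$$
Multiply by $p_v$ and sum over all such pairs. For fixed $w$, sums over its children satisfy
$$\Big(\sum_vp_v\sqrt{D_v}\Big)^2\le\sum_vp_vD_v,\qquad\sum_vp_v^2D_w\le p_wD_w.$$
Since $S$ is the sum of $p_vD_v$ over all nodes, Cauchy–Schwarz gives
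$$\sum_vp_v^2\,(1-p_{\mathrm{parent}(v)})\le2\sqrt{AS}.$$
Children of the root contribute zero here, because $p_{\rm root}=1$.

For every internal node $w$, expanding $p_w^3=(\sum_vp_v)^3$ over its children gives
$$3\sum_vp_v^2(p_w-p_v)\le p_w^3-\sum_vp_v^3.$$
The right sides telescope to at most $1$. Thus $S\le2\sqrt{AS}+\frac13\le\frac S2+2A+\frac13$. ∎

**The induction.** For integers $k\ge0$ with $k^2\le H(0)$, let $\rho_k$ be the first time that $H=k^2$. Fix a large absolute constant $k_0$. Put $d_k=0$ for $k\le k_0$, and
$$d_{k+1}=d_k+\frac1{3k}-k^{-1.1}\qquad(k\ge k_0).$$
Then $0\le d_k\le\ln k$ for $k\ge1$. With $Y(\rho)=\mathbf E[\int_\rho^t\gamma\,du\mid\mathcal F_\rho]$, we claim that
$$Y(\rho_k)\le\sqrt{(t-\rho_k)(k^2-d_k)}.\tag{9}$$

Cauchy–Schwarz, Lemma 11 and (8) give, at any stopping time,
$$Y(\rho)^2\le(t-\rho)\big(H(\rho)-A(\rho)/324\big).\tag{10}$$
This proves (9) for $k\le k_0$.

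Assume (9) for some $k\ge k_0$ with $(k+1)^2\le H(0)$. During the inductive step, all probabilities and expectations are conditional on $\mathcal F_{\rho_{k+1}}$, and all implied constants are absolute. Let $A_0=A(\rho_{k+1})$. If $A_0\ge324\,d_{k+1}$, then (10) gives the claim for $k+1$. So we may assume that $A_0=O(\ln k)$.

Set
$$\Delta=2k+1,\qquad\mu=(k+1)^2-d_k,\qquad M_u=\int_{\rho_{k+1}}^u(p\cdot z)\,dW.$$
By (8), $I=\int_{\rho_{k+1}}^{\rho_k}|z|^2du$ equals $\Delta-2M_{\rho_k}$. Use $\gamma\le|z|$, the hypothesis (9), and Cauchy–Schwarz on each sample path:
$$\begin{aligned}Y(\rho_{k+1})&\le\mathbf E\Big[\sqrt{(\rho_k-\rho_{k+1})\,I}+\sqrt{(t-\rho_k)(k^2-d_k)}\Big]\\&\le\sqrt{t-\rho_{k+1}}\;\mathbf E\sqrt{I+k^2-d_k}\\&=\sqrt{t-\rho_{k+1}}\;\mathbf E\sqrt{\mu-2M_{\rho_k}}.\end{aligned}\tag{11}$$

The improvement from $d_k$ to $d_{k+1}$ comes from the variance of $M$. Let $K=k^{1/4}$. By Lemma 12, $S(\rho_{k+1})<K$ when $k_0$ is large. Let $\rho$ be the first time after $\rho_{k+1}$ at which $H=k^2$, or $|M|=\Delta$, or $S=K$.

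**Lemma 13.** $\mathbf EM_\rho^2\ge\frac k3\big(1-O(k^{-1/9})\big)$.

*Proof.* We may assume $\mathbf EM_\rho^2\le k$, so that $\mathbf P(|M_\rho|=\Delta)\le1/k$. Since $\mathbf EA(\rho)\le A_0$, Lemma 12 and Markov's inequality give $\mathbf P(S(\rho)=K)\le4A_0/(K-1)$. Hence
$$\mathbf P(\rho<\rho_k)=O(k^{-1/4}\ln k).$$

All integrals in this proof are over $[\rho_{k+1},\rho]$, and we write $\|h\|^2=\mathbf E\int h^2du$. Thus $\mathbf EM_\rho^2=\|p\cdot z\|^2$.

Let $\bar I=\mathbf E\int|z|^2du$, so $\bar I\le\Delta$. The variable $\Delta-2M_\rho$ has mean $\Delta$, is at most $3\Delta$, and equals $\int|z|^2du$ when $\rho=\rho_k$. Therefore
$$\bar I\ge\Delta-3\Delta\,\mathbf P(\rho<\rho_k)=2k-O(k^{3/4}\ln k).$$

For an integer $n\ge1$ let $S_n=\sum_vp_v^2(1-p_v^n)$. On our interval, $0\le S_n\le nS\le nK$. Itô's formula gives
$$dS_n=\sum_v\big(2p_v-(n+2)p_v^{n+1}\big)z_v\,dW+\Big(|z|^2-\binom{n+2}2\sum_vp_v^nz_v^2\Big)du.\tag{12}$$
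Taking expectations,
$$\Big|\binom{n+2}2\,\mathbf E\int\sum_vp_v^nz_v^2\,du-\bar I\Big|\le nK.\tag{13}$$

Let $m=\lceil\sqrt k\,\rceil$ and $\psi_v=p_v(1-p_v^m)$. Then $p_v^2-2p_v^m\le\psi_v^2\le1$. Using (13) with $n=2$ and with $n=m$,
$$\|\psi_az_a\|^2\ge\mathbf E\int\sum_v(p_v^2-2p_v^m)z_v^2\,du-A_0\ge\frac k3-O(k^{3/4}\ln k).$$
Since $\sum_v\psi_v^2\le S_m\le mK$, the other nodes contribute little:
$$\Big\|\sum_{v\ne a}\psi_vz_v\Big\|^2\le mKA_0=O(k^{3/4}\ln k).$$
The triangle inequality gives $\|\psi\cdot z\|\ge\sqrt{k/3}-O(k^{3/8}\sqrt{\ln k})$.

It remains to replace $\psi$ by $p$. The coefficient of $dW$ in (12), for $n=m$, is
$$\zeta=(m+2)\,\psi\cdot z-m\,p\cdot z.$$
The process $(mK-S_m)^2$ takes values in $[0,m^2K^2]$. By (12), its drift is at least $\zeta^2-2mK|z|^2$. Hence
$$\|\zeta/m\|^2\le K^2+2K\Delta/m=O(k^{3/4}).$$
It follows that
$$\|p\cdot z\|\ge\|\psi\cdot z\|-\|\zeta/m\|\ge\sqrt{k/3}-O(k^{3/8}\sqrt{\ln k}).$$
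Squaring proves the lemma. ∎

**Completing the induction.** For $|x|\le\Delta$, the second derivative of $\sqrt{\mu-2x}$ is at most $-(\mu+2\Delta)^{-3/2}$. Also $\mu=k^2+O(k)$. Conditional Jensen, Taylor's theorem and Lemma 13 give
$$\mathbf E\sqrt{\mu-2M_{\rho_k}}\le\mathbf E\sqrt{\mu-2M_\rho}\le\sqrt\mu-\frac{\mathbf EM_\rho^2}{2(\mu+2\Delta)^{3/2}}\le\sqrt\mu-\frac{1-O(k^{-1/9})}{6k^2}.$$
The square of the right side is $\mu-\frac1{3k}+O(k^{-10/9})$. For large $k_0$ this is at most $(k+1)^2-d_{k+1}$. By (11), the claim (9) holds for $k+1$.

Finally, take $k=\lfloor\sqrt{H(0)}\rfloor$ and repeat the first two steps of (11) on $[0,\rho_k]$. There $\mathbf E\int|z|^2du=H(0)-k^2$, so Jensen's inequality gives
$$Y(0)^2\le t\,(H(0)-d_k).$$
By the definition of $d_k$, there is an absolute constant $C_0$ with
$$d_k\ge\tfrac13\ln(k+1)-C_0\ge\tfrac16\ln\max\{H(0),1\}-C_0.$$
The function $x-\frac16\ln\max\{x,1\}$ is increasing and $H(0)\le T$. Therefore $Y(0)^2\le t\,(T-\frac16\ln T+C_0)$, which is Lemma 9. ∎
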